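\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\id}{id}

\begin{document}
\title{A Short Proof of the Derivative Formulae for the Poincar\'e Constant of Gibbs Measures with Non-Degenerate Gap}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We give a short proof of Sieber's theorem that the Poincar\'e constant of a Gibbs measure is analytic in the inverse temperature, with an explicit derivative, wherever the spectral gap is a simple, isolated eigenvalue. The proof completes a square in the deficit of the Poincar\'e inequality and solves one scalar equation. It treats $W^{1,\infty}$ potentials on bounded domains and Sieber's class of potentials on $\R^d$ together. The original statement on $\R^d$ omits the simplicity assumption. This assumption is automatic for $d=1$, and we show that it cannot be dropped for $d\geq2$. For a multiple eigenvalue in a discrete spectrum, the same square gives the one-sided derivatives.
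\end{abstract}

\section{Introduction and Main Results}

The Poincar\'e constant of a probability measure governs how fast the associated reversible diffusion relaxes to equilibrium; see \cite{BGL} for the general theory. For a Gibbs measure one would like to know how this constant responds to a change of temperature. Sieber \cite{Sieber} computed its derivative by means of Kato's analytic perturbation theory. The purpose of this article is to obtain the result from a single algebraic identity.

Let $U\subset\R^d$ be a domain and let $H:U\to\R$ be weakly differentiable. Whenever $Z_\beta=\int_Ue^{-\beta H}\,dx$ is finite, put
\[
 \varrho_\beta=Z_\beta^{-1}e^{-\beta H},\qquad d\mu_\beta=\varrho_\beta\,dx,\qquad \E_\beta(f)=\int_U|\nabla f|^2\,d\mu_\beta .
\]
The \emph{Poincar\'e constant} $\alpha_\beta$ is the least $s$ for which
\begin{equation}\label{eq:poincare}
 \var_{\mu_\beta}(f)\leq s\,\E_\beta(f)\qquad\text{for all }f\in H^1(U,\mu_\beta),
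\end{equation}
where $H^1(U,\mu_\beta)$ is the Sobolev space of functions with $f,\nabla f\in L^2(\mu_\beta)$. The form $\E_\beta$ on this space defines the self-adjoint generator $L_\beta=\Delta-\beta\nabla H\cdot\nabla$, with Neumann conditions if $U$ has a boundary.

We call the gap \emph{non-degenerate at $\beta$} if $\alpha_\beta<\infty$ and $1/\alpha_\beta$ is a simple, isolated eigenvalue of $-L_\beta$. We then write $\varphi_\beta$ for an eigenfunction of norm one in $L^2(\mu_\beta)$. If the spectrum is discrete, the condition just says that the smallest non-zero eigenvalue of $-L_\beta$ is simple. This is the setting of \cite{Sieber}, where discreteness on bounded domains comes from mild regularity of $\partial U$ (see the proof of Proposition~2.1 there).

\begin{theorem}[Bounded domain]\label{thm:bounded}
Let $U$ be a bounded domain and $H\in W^{1,\infty}(U)$. If the gap is non-degenerate at $\beta_0\geq0$, then $\beta\mapsto\alpha_\beta$ is analytic near $\beta_0$ and
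\begin{equation}\label{eq:first}
 \partial_\beta\alpha_\beta\big|_{\beta=\beta_0}=-\alpha_{\beta_0}^2\int_U\varphi_{\beta_0}\,\nabla H\cdot\nabla\varphi_{\beta_0}\,d\mu_{\beta_0}.
\end{equation}
\end{theorem}

\begin{theorem}[Unbounded domain]\label{thm:unbounded}
Let $U=\R^d$. Suppose that $H$ is twice weakly differentiable, that $Z_\beta<\infty$ for all $\beta>0$, and that
\[
 \sup\Delta H<\infty,\qquad |\nabla H(x)|^2-\Delta H(x)\to\infty\quad\text{as }|x|\to\infty .
\]
Then $L_\beta$ has discrete spectrum for all $\beta>0$. If the gap is non-degenerate at $\beta_0>0$, which is always the case for $d=1$, then $\beta\mapsto\alpha_\beta$ is analytic near $\beta_0$, and its derivative is given both by \eqref{eq:first} and by
\begin{equation}\label{eq:second}
 \partial_\beta\alpha_\beta\big|_{\beta=\beta_0}=-\frac{\alpha_{\beta_0}^2}{2}\int_{\R^d}\varphi_{\beta_0}^2\big(\beta_0|\nabla H|^2-\Delta H\big)\,d\mu_{\beta_0}.
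\end{equation}
\end{theorem}

These are Theorems 1.1 and 1.2 of \cite{Sieber}, with one correction. On $\R^d$, non-degeneracy is not assumed there but inferred from a theorem on ground states. That theorem concerns the eigenvalue $0$, not the next one, and without the assumption the statement is false in every dimension $d\geq2$.

\begin{example}\label{ex:corner}
Let $h(x)=\frac12(|x|-1)_+^2$ on $\R$, with partition function $Z^h_\beta$ and Poincar\'e constant $\alpha^h_\beta$. By Theorem~\ref{thm:unbounded}, $\alpha^h_\beta$ is analytic on $(0,\infty)$. The test function $f(x)=x$ gives $\alpha_\beta^h\geq 2/(3Z^h_1)$ for $\beta\geq1$. So $\beta\alpha^h_\beta$ is unbounded, and its derivative is non-zero at some $\beta_0>0$. Put $c=1/(\beta_0\alpha^h_{\beta_0})$ and
\[
 H(x,y)=h(x)+\tfrac c2|y|^2,\qquad (x,y)\in\R\times\R^{d-1}.
\]
This potential satisfies the conditions on $H$ in Theorem~\ref{thm:unbounded}. The Poincar\'e constant of a product measure is the larger of the constants of its factors, and the Gaussian factor has constant $1/(c\beta)$ \cite[Chapter 4]{BGL}. Hence $\beta\alpha_\beta=\max\{\beta\alpha^h_\beta,1/c\}$, which is not differentiable at $\beta_0$.
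\end{example}

The formulae themselves survive degeneracy. In the setting of Theorem~\ref{thm:unbounded}, both hold at every $\beta_0>0$ where the derivative exists; see Proposition~\ref{prop:degenerate}.

We also recover the monotonicity theorem \cite[Theorem 1.4]{Sieber}, which is stated there for piecewise $C^1$ potentials. A non-strict comparison of this kind is due to Roustant, Barthe and Iooss \cite{RBI}; see also \cite[Proposition 6]{BK}.

\begin{theorem}\label{thm:monotone}
Let $U=(-a,a)$ with $0<a<\infty$, and let $H$ be even, non-constant and locally Lipschitz. On $\{\beta\geq0:Z_\beta<\infty\}$, the constant $\alpha_\beta$ is strictly decreasing if $H'\geq0$ a.e.\ on $(0,a)$, and strictly increasing if $H'\leq0$ a.e.\ on $(0,a)$.
\end{theorem}

Let us compare our argument with earlier ones. Formula \eqref{eq:first} is of Hellmann--Feynman type. Its proof in \cite{Sieber} uses sectorial forms, holomorphic families of type (B), Riesz projections and transformation functions \cite{Kato}. Two lighter approaches to a simple eigenvalue are known. Rosenbloom \cite{Rosenbloom} applies the implicit function theorem in Banach spaces to the equation for the eigenpair; Kloeckner \cite{Kloeckner} gives a concise account. The Feshbach--Schur method, as developed by Dusson, Sigal and Stamm \cite{DSS}, reduces the problem to a scalar equation. It is the closest to ours: the function $m$ below is a Schur complement, and we claim no novelty for that device.

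These methods follow an eigenvalue of a family of operators. To reach the Poincar\'e constant, one must set up that family and also know that the perturbed eigenvalue is still the smallest non-zero one. We avoid both steps by taking the Schur complement of the \emph{deficit} in \eqref{eq:poincare}. The block to be eliminated is then positive definite, so the one identity \eqref{eq:square} proves the perturbed Poincar\'e inequality and exhibits its case of equality. No operator $L_\beta$ with $\beta\neq\beta_0$ enters. The tools are the Riesz representation theorem, the geometric series, and the analytic implicit function theorem in two real variables. On $\R^d$ we need in addition one integration by parts and Rellich's theorem on balls.

Section~\ref{sec:derivative} contains the main argument, and Section~\ref{sec:proofs} deduces the three theorems. In Section~\ref{sec:degenerate} we apply the same identity to degenerate gaps.

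\section{Derivative of the Poincar\'e Constant}\label{sec:derivative}

All functions are real, and $\|\cdot\|$ and $\ip\cdot\cdot$ refer to $L^2(U,dx)$. A map into a Banach space is called analytic if it is locally the sum of a norm-convergent power series.

Recall that $f$ is weakly differentiable if and only if $f$ has a version that is locally absolutely continuous on almost every line parallel to a coordinate axis, and $f,\nabla f\in L^1_{\rm loc}(dx)$ \cite[Section 4.9.2]{EG}. We apply the product and chain rules along such lines. In the definition of $H^1(U,\mu_\beta)$ we omit the requirement $f,\nabla f\in L^1_{\rm loc}(dx)$. It is automatic for locally bounded $H$, and omitting it does not change $\alpha_\beta$ for the singular potentials admitted by Theorem~\ref{thm:unbounded} either (Remark~\ref{rem:singular}).

Throughout this section we assume that, for each $\beta$ in an open interval around $\beta_0$, we have $Z_\beta<\infty$ and
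\begin{equation}\label{eq:hyp}
 \int_Uf^2|\nabla H|^2\,d\mu_\beta\leq C_\beta\int_U\big(f^2+|\nabla f|^2\big)\,d\mu_\beta\qquad\text{for all }f\in H^1(U,\mu_\beta),
\end{equation}
with some $C_\beta<\infty$.

\subsection{The Poincar\'e Deficit}

We use the classical ground state transformation, as \cite{Sieber} does on $\R^d$. Put $\psi_\beta=\sqrt{\varrho_\beta}$ and $u=\psi_\beta f$, so that $\psi_\beta\nabla f=\nabla u+\frac\beta2u\nabla H$. By this identity and \eqref{eq:hyp}, the map $f\mapsto u$ is an isomorphism of $H^1(U,\mu_\beta)$ onto the Hilbert space
\[
 X=\{u\in H^1(U):u\nabla H\in L^2(U)\},\qquad \|u\|_X^2=\|u\|^2+\|\nabla u\|^2+\|u\nabla H\|^2,
\]
which does not depend on $\beta$. The deficit $s\,\E_\beta(f)-\var_{\mu_\beta}(f)$ becomes
\begin{equation}\label{eq:deficit}
 D_{\beta,s}(u)=s\,q_\beta(u)-\|u\|^2+\ip u{\psi_\beta}^2,\qquad q_\beta(u)=\big\|\nabla u+\tfrac\beta2u\nabla H\big\|^2 .
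\end{equation}
Thus \eqref{eq:poincare} says that $D_{\beta,s}\geq0$ on $X$. Adding a multiple of $\psi_\beta$ to $u$ adds a constant to $f$ and leaves the deficit unchanged. Since $\ip{\psi_\beta}{\psi_{\beta_0}}>0$, it is therefore enough to check $D_{\beta,s}\geq0$ on the fixed hyperplane
\[
 X_0=\{u\in X:\ip u{\psi_{\beta_0}}=0\}.
\]

The bounded quadratic form $D_{\beta,s}$ on $X$ is analytic in $(\beta,s)$ for $\beta$ near $\beta_0$. Indeed, $q_\beta$ is a polynomial in $\beta$. Moreover, $|H/2|^k/k!\leq\varepsilon^{-k}e^{\varepsilon|H|/2}$, so for small $\varepsilon>0$ the $k$th Taylor coefficient of $\beta\mapsto e^{-\beta H/2}$ at $\beta_0$ has $L^2$ norm at most $\varepsilon^{-k}(Z_{\beta_0-\varepsilon}+Z_{\beta_0+\varepsilon})^{1/2}$. Hence $e^{-\beta H/2}$ and its normalization $\psi_\beta$ are analytic with values in $L^2(U)$.

\subsection{Completing the Square}

\begin{proposition}\label{prop:main}
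Suppose that $Z_\beta<\infty$ and \eqref{eq:hyp} hold for $\beta$ near $\beta_0$, and that the gap is non-degenerate at $\beta_0$. Then $\beta\mapsto\alpha_\beta$ is analytic near $\beta_0$ and \eqref{eq:first} holds.
\end{proposition}

\begin{proof}
Write $s_0=\alpha_{\beta_0}$, $\varphi=\varphi_{\beta_0}$ and $u_0=\psi_{\beta_0}\varphi$. Then $X_0=\R u_0\oplus W$, where $W=\{w\in X_0:\ip w{u_0}=0\}$. Non-degeneracy provides an $s_1<s_0$ such that $\|w\|^2\leq s_1q_{\beta_0}(w)$ on $W$. Therefore, for some $c>0$,
\[
 D_{\beta_0,s_0}(w)\geq(s_0-s_1)\,q_{\beta_0}(w)\geq c\|w\|_X^2,\qquad w\in W .
\]
So $D_{\beta_0,s_0}$ defines an equivalent inner product $(\cdot,\cdot)$ on $W$. By the Riesz representation theorem,
\[
 D_{\beta,s}(tu_0+w)=t^2D_{\beta,s}(u_0)+2t\,(b,w)+(w,Aw),\qquad t\in\R,\ w\in W,
\]
with a vector $b\in W$ and a bounded symmetric operator $A$ on $W$, both analytic in $(\beta,s)$. At $(\beta_0,s_0)$ we have $A=\id$, and $b=0$ because $u_0$ minimizes $D_{\beta_0,s_0}$. Near this point, $A$ is thus positive definite and $A^{-1}=\sum_{k\geq0}(\id-A)^k$ is analytic. Completing the square gives
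\begin{equation}\label{eq:square}
 D_{\beta,s}(tu_0+w)=t^2\,m(\beta,s)+\big(w+tA^{-1}b,\;A(w+tA^{-1}b)\big),
\end{equation}
with the real analytic function
\[
 m(\beta,s)=D_{\beta,s}(u_0)-(b,A^{-1}b)=s\,q_\beta(u_0)-1+\ip{u_0}{\psi_\beta}^2-(b,A^{-1}b).
\]
The last two terms vanish to second order at $(\beta_0,s_0)$. At this point we therefore have
\begin{equation}\label{eq:partials}
 m=0,\qquad \partial_sm=q_{\beta_0}(u_0)=\frac1{s_0},\qquad \partial_\beta m=s_0\,\partial_\beta q_\beta(u_0)=s_0\int_U\varphi\,\nabla H\cdot\nabla\varphi\,d\mu_{\beta_0}.
\end{equation}
As $\partial_sm\neq0$, the implicit function theorem yields an analytic function $s(\beta)$ with $s(\beta_0)=s_0$ and $m(\beta,s(\beta))=0$. Its derivative $s'(\beta_0)=-\partial_\beta m/\partial_sm$ is the right-hand side of \eqref{eq:first}.

By \eqref{eq:square}, $D_{\beta,s(\beta)}$ is non-negative on $X_0$ and vanishes at $u_0-A^{-1}b$. This is a non-zero element of $X_0$, hence not a multiple of $\psi_\beta$. So \eqref{eq:poincare} holds with $s=s(\beta)$, with equality for a non-constant function. That is, $\alpha_\beta=s(\beta)$.
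\end{proof}

\section{Proofs of the Main Results}\label{sec:proofs}

\begin{proof}[Proof of Theorem~\ref{thm:bounded}]
For every real $\beta$ we have $Z_\beta<\infty$, and \eqref{eq:hyp} holds with $C_\beta=\|\nabla H\|_\infty^2$. Apply Proposition~\ref{prop:main}.
\end{proof}

On $\R^d$, one integration by parts supplies \eqref{eq:hyp}, the discreteness of the spectrum, and the second formula. Estimates of this kind are well known; compare the $U$-bounds of \cite{HZ}.

\begin{lemma}\label{lem:parts}
Let $H$ be as in Theorem~\ref{thm:unbounded}, and choose $K\geq0$ with $\Delta H\leq K$. For $\beta>0$ and $f\in H^1(\R^d,\mu_\beta)$,
\begin{align}
 \int f^2\Big(\frac\beta2|\nabla H|^2+K-\Delta H\Big)\,d\mu_\beta&\leq\int\Big(\frac2\beta|\nabla f|^2+Kf^2\Big)\,d\mu_\beta,\label{eq:hardy}\\
 \int f^2\big(\beta|\nabla H|^2-\Delta H\big)\,d\mu_\beta&=2\int f\,\nabla H\cdot\nabla f\,d\mu_\beta.\label{eq:parts}
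\end{align}
\end{lemma}

\begin{proof}
The function $H-K|x|^2/(2d)$ is superharmonic, hence locally bounded below. So $\varrho_\beta$ is locally bounded.

Let $f$ first be bounded with compact support. On almost every line parallel to the $i$th axis, $f$, $H$ and $\partial_iH$ are locally absolutely continuous. Integrating $\partial_i(f^2\varrho_\beta\,\partial_iH)$ over such a line gives
\begin{align*}
 \int f^2\big(\beta(\partial_iH)^2-\partial_i^2H\big)\varrho_\beta\,dx_i&=2\int f\,\partial_iH\,\partial_if\,\varrho_\beta\,dx_i\\
 &\leq\frac\beta2\int f^2(\partial_iH)^2\varrho_\beta\,dx_i+\frac2\beta\int(\partial_if)^2\varrho_\beta\,dx_i .
\end{align*}
The first integral in the last line is finite and can be moved to the left. Since $f^2\varrho_\beta\,\partial_i^2H\in L^1(\R^d)$, we may then integrate over the other variables and sum over $i$ to obtain \eqref{eq:hardy}. All terms in the first line are now known to be integrable over $\R^d$, and \eqref{eq:parts} follows as well.

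For general $f$, take $\chi\in C_c^\infty(\R^d;[0,1])$ equal to $1$ near $0$, and let $f_n=\chi(\cdot/n)\max\{-n,\min\{f,n\}\}$. Then $|f_n|\leq|f|$, and $f_n\to f$ pointwise and in $H^1(\R^d,\mu_\beta)$. Fatou's lemma gives \eqref{eq:hardy} for $f$. In particular $f^2|\nabla H|^2$ and $f^2\Delta H$ are $\mu_\beta$-integrable, so \eqref{eq:parts} also passes to the limit.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:unbounded}]
Since $K-\Delta H\geq0$, inequality \eqref{eq:hardy} implies \eqref{eq:hyp}. The weight on its left-hand side is at least $\min\{\beta/2,1\}(|\nabla H|^2+K-\Delta H)$, which tends to infinity. Hence $\int_{|x|>R}u^2\,dx\to0$ as $R\to\infty$, uniformly on the unit ball of $X$. By Rellich's theorem on balls, the embedding $X\subset L^2(\R^d)$ is compact, so $L_\beta$ has discrete spectrum.

Proposition~\ref{prop:main} gives analyticity and \eqref{eq:first}, and \eqref{eq:parts} turns \eqref{eq:first} into \eqref{eq:second}. For $d=1$ the potential is $C^1$, and non-degeneracy follows from Lemma~\ref{lem:line} below.
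\end{proof}

\begin{remark}\label{rem:singular}
In Theorem~\ref{thm:unbounded}, weakly differentiable functions are dense in $H^1(\R^d,\mu_\beta)$ even if $H$ is not locally bounded. Let $\eta$ be smooth, equal to $1$ on $(-\infty,-1]$ and to $0$ on $[0,\infty)$. Then $\eta(H-n)f\to f$ in $H^1(\R^d,\mu_\beta)$ by \eqref{eq:hyp} and dominated convergence. These functions lie in $H^1(\R^d)$, because $\varrho_\beta$ is bounded away from zero on $\{H<n\}$.
\end{remark}

The next lemma and its proof are standard; see \cite[Theorem 2]{RBI} and \cite{Serres}. We include the argument to keep the article self-contained.

\begin{lemma}\label{lem:line}
Let $U\subset\R$ be an interval and $H$ locally Lipschitz, and suppose that $L_\beta$ has discrete spectrum. Then the gap is non-degenerate at $\beta$. If $U=(-a,a)$ and $H$ is even, then $\varphi_\beta$ is odd and, with a suitable choice of its sign,
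\begin{equation}\label{eq:flux}
 \varrho_\beta(x)\varphi_\beta'(x)=\frac1{\alpha_\beta}\int_x^a\varphi_\beta\,d\mu_\beta>0,\qquad x\in U.
\end{equation}
\end{lemma}

\begin{proof}
Let $\varphi$ be an eigenfunction for the smallest non-zero eigenvalue $1/\alpha_\beta$, and let $g$ be a primitive of $|\varphi'|$. The Poincar\'e inequality for the truncations of $g$ and Fatou's lemma give
\[
 \iint\big(g(x)-g(y)\big)^2\,d\mu_\beta^{\otimes2}\leq2\alpha_\beta\E_\beta(\varphi)=\iint\big(\varphi(x)-\varphi(y)\big)^2\,d\mu_\beta^{\otimes2}.
\]
But $|\varphi(x)-\varphi(y)|\leq|g(x)-g(y)|$. So equality holds for all $x,y$, and $\varphi$ is monotone. The linear functional $\varphi\mapsto\int\varphi'\,d\mu_\beta$ is therefore injective on the eigenspace, which must be one-dimensional.

In the even case, simplicity gives $\varphi(-\,\cdot)=\pm\varphi$, and monotonicity forces the minus sign. Testing the weak eigenvalue equation against primitives of functions in $C_c(U)$ gives the equality in \eqref{eq:flux}. The integral there is positive when $\varphi$ is non-decreasing, because $\varphi$ is centered and non-constant.
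\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:monotone}]
If $H\in W^{1,\infty}(U)$, the result can be read off from \eqref{eq:first}. By Rellich's theorem and Lemma~\ref{lem:line},
\[
 \partial_\beta\alpha_\beta=-2\alpha_\beta^2\int_0^a\varphi_\beta\varphi_\beta'H'\,d\mu_\beta,\qquad\text{with }\varphi_\beta\varphi_\beta'>0\text{ on }(0,a).
\]

If $H'$ is unbounded near $\pm a$, Theorem~\ref{thm:bounded} does not apply, and we use the classical Sturm--Picone comparison instead. Since $\varrho_\beta$ is even and monotone on $(0,a)$, the Cauchy--Schwarz inequality gives
\[
 |f(x)-f(0)|^2\leq a\big(\varrho_\beta(0)^{-1}+\varrho_\beta(x)^{-1}\big)\E_\beta(f).
\]
The right-hand side is $\mu_\beta$-integrable. By the Arzel\`a--Ascoli theorem and dominated convergence, $H^1(U,\mu_\beta)$ embeds compactly in $L^2(\mu_\beta)$, so Lemma~\ref{lem:line} still applies.

Take $\gamma\neq\beta$ with $(\gamma-\beta)H'\geq0$ on $(0,a)$, and put $f=\varphi_\gamma$ and $g=\varphi_\beta$. By \eqref{eq:flux}, both functions are $C^1$ with positive derivative, and
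\[
 -(\varrho_\gamma g')'=\big(g/\alpha_\beta+(\gamma-\beta)H'g'\big)\varrho_\gamma .
\]
Multiply by $f^2/g$ and integrate by parts over $(0,r)$ with $r<a$. The boundary term $\varrho_\gamma g'f^2/g$ vanishes at $0$ and is positive at $r$. Using $(f^2/g)'g'\leq(f')^2$ and letting $r\uparrow a$, we obtain
\[
 \frac1{\alpha_\gamma}=2\int_0^a(f')^2\,d\mu_\gamma\geq\frac1{\alpha_\beta}+2\int_0^a(\gamma-\beta)H'\,\frac{g'}g\,f^2\,d\mu_\gamma>\frac1{\alpha_\beta}.\qedhere
\]
\end{proof}

\section{Application: Degenerate Gaps}\label{sec:degenerate}

Identity \eqref{eq:square} also yields the classical first-order rule for a multiple eigenvalue (compare \cite{Kato}). This determines what happens to the two formulae when non-degeneracy is dropped.

\begin{proposition}\label{prop:degenerate}
Let $U$ and $H$ be as in Theorem~\ref{thm:unbounded} with $\beta_0>0$, or as in Theorem~\ref{thm:bounded} with $\beta_0\geq0$ and discrete spectrum. Let $E$ be the eigenspace of $-L_{\beta_0}$ for $1/\alpha_{\beta_0}$, of any dimension, and let $S$ be its unit sphere. For $\varphi\in S$, denote by $\delta(\varphi)$ the right-hand side of \eqref{eq:first} with $\varphi$ in place of $\varphi_{\beta_0}$. Then
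\begin{equation}\label{eq:onesided}
 \alpha_{\beta_0+\tau}=\alpha_{\beta_0}+\max_{\varphi\in S}\tau\,\delta(\varphi)+O(\tau^2),\qquad\tau\to0 .
\end{equation}
In particular, $\alpha_\beta$ is differentiable at $\beta_0$ if and only if $\delta$ is constant on $S$. In that case \eqref{eq:first}, and on $\R^d$ also \eqref{eq:second}, holds with every $\varphi\in S$. If the multiplicity of $1/\alpha_\beta$ is constant near $\beta_0$, then $\alpha_\beta$ is analytic near $\beta_0$.
\end{proposition}

\begin{proof}
In the proof of Proposition~\ref{prop:main}, let $W$ consist of the elements of $X_0$ that are $L^2$-orthogonal to $\psi_{\beta_0}E$. For each $\varphi\in S$ we obtain \eqref{eq:square} and \eqref{eq:partials} with a function $m_\varphi$. Here $A$ is independent of $\varphi$ and $b$ is linear in $\varphi$. So, for $(\beta,s)$ near $(\beta_0,s_0)$, we have $s\geq\alpha_\beta$ if and only if $m_\varphi(\beta,s)\geq0$ for all $\varphi\in S$. Moreover,
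\[
 s_0\,m_\varphi(\beta_0+\tau,s_0+r)=r-\tau\,\delta(\varphi)+O(\tau^2+r^2)
\]
uniformly on $S$. Take $r=\max_S\tau\delta\pm C\tau^2$ with $C$ large. For small $\tau\neq0$, the minimum of $m_\varphi$ over $S$ then has the sign $\pm$. This proves \eqref{eq:onesided}. The claims about differentiability follow from it and \eqref{eq:parts}.

The zeros of $D_{\beta,\alpha_\beta}$ in $X_0$ form a linear space whose dimension is the multiplicity of $1/\alpha_\beta$. For $\beta$ near $\beta_0$ this space meets $W$ only in $0$, since $A$ is positive definite. If the multiplicity is constant, it therefore projects along $W$ onto all of $\psi_{\beta_0}E$. For any fixed $\varphi\in S$, identity \eqref{eq:square} now gives $m_\varphi(\beta,\alpha_\beta)=0$. As $\alpha_\beta\to s_0$ when $\beta\to\beta_0$, uniqueness in the implicit function theorem shows that $\alpha_\beta$ is analytic near $\beta_0$.
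\end{proof}

\end{document}
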